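# A Sharp Threshold for Black-Box Recovery of Query-Shaped Signals with One Approximate Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Query-driven anomaly detection minimizes a nonlinear cost over vectors supported on a copy of a query graph. The Graph-TPP method does this with one projection oracle, which its analysis treats as exact. We determine what one *approximate* oracle can achieve.

Suppose the graph is accessible only through an oracle that returns a copy with a fixed fraction $c<1$ of the maximum weight. The cost need not be convex. Its gradient vanishes at the target and is $L$-Lipschitz, where $L=\infty$ is allowed. It satisfies weak restricted strong convexity, with any fixed constant $\delta\in(0,1)$, on unions of $t$ copies. For $s$-vertex queries and relative error $\epsilon$, put

$$\Lambda=\min\{\epsilon^{-2},\ \sqrt s,\ L^2\},\qquad t^*=\frac{\ln\Lambda}{\ln(1/(1-c))}.$$

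For every fixed $\gamma\in(0,1)$ and large $\Lambda$, polynomially many oracle calls suffice when $t\ge(1+\gamma)t^*$. When $2\le t\le(1-\gamma)t^*$, every randomized algorithm needs $\exp(\Omega(s^\gamma))$ cost evaluations in the worst case, even for star queries.

## 1 Introduction

An anomaly in a network often has a known shape, such as the star formed by one machine attacking many others. Wu *et al.* [2017] encode the shape by a query graph $\mathbb Q$ with $s$ vertices and study

$$\min_{\mathbf x\in\mathbb R^n}\varphi(\mathbf x)\qquad s.t.\ \ supp(\mathbf x)\in\mathcal M(\mathbb Q),\tag{1}$$

where $\varphi$ is a generic differentiable cost and $\mathcal M(\mathbb Q)$ consists of the vertex sets of copies of $\mathbb Q$ in the network. Their algorithm, Graph-TPP, consults the network through a single oracle that looks for a copy of maximum weight. This distinguishes it from the method of Chen and Zhou [2016], which needs both a *head* oracle (capture much weight) and a *tail* oracle (leave little weight).

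The analysis of Graph-TPP makes two strong assumptions. It treats the projection as exact, although exact projection is NP-hard. It also requires the cost to be well conditioned on *all* sets of $2s$ vertices, whatever their shape. The statistical benefit of a shape comes from requiring this only on unions of a few copies. For least squares with Gaussian measurements, good conditioning on unions of $t$ copies takes $O(t(s+\log|\mathcal M(\mathbb Q)|))$ samples [Baraniuk *et al.*, 2010]. We call $t$ the *order*, and ask how small it can be when the single oracle is approximate.

**Related work.** Earlier guarantees are of two kinds. 1) **Exact or paired projections.** A constant order suffices, for sufficiently well conditioned costs, given an exact projection [Blumensath, 2011; Bahmani *et al.*, 2016] or suitable head and tail oracles [Hegde *et al.*, 2015; Chen and Zhou, 2016]. Hegde *et al.* also show that one particular algorithm fails with a tail oracle alone. 2) **Head projections only.** Kyrillidis and Cevher [2012] obtain an error bound with a term proportional to the signal norm. The closest result is that of Jain *et al.* [2016] for overlapping groups with greedy projection. They reach relative error $\epsilon$ at order $O(\kappa^2\log(\kappa/\epsilon))$, where $\kappa$ is the restricted condition number.

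We know of no earlier lower bound on the order that is caused by approximate projection and holds for all algorithms. The recent lower bounds of Lin *et al.* [2026] and Garber [2026] concern unstructured sparse least squares and the number of sparse projections in convex optimization, respectively.

Our contributions, all in the black-box model of Section 2, are as follows.

- **A lower bound for all algorithms.** For every $c<1$ and arbitrarily small $\delta>0$, no constant order permits efficient recovery for general nonlinear costs. The bound allows randomization, derivatives of all orders, and unlimited projection calls.
- **A matching algorithm.** Order $(1+\gamma)t^*+O(1)$ suffices for every $\delta<1$ and every family of supports of size at most $s$. Conditioning affects only the additive constant.
- **A jump in the attainable error.** Without noise or a global smoothness bound, the best relative error attainable in polynomially many calls falls geometrically with the order until it reaches $s^{-1/4+o(1)}$. It then becomes exponentially small.

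## 2 Problem Formulation

We write $\|\cdot\|$ for the Euclidean or operator norm. The vector $\mathbf x_S$ equals $\mathbf x$ on $S$ and is zero elsewhere, and $\nabla_S\varphi=(\nabla\varphi)_S$. For weights $\mathbf w$, let $\mathbf w(S)=\sum_{i\in S}w_i$.

**Match Model.** For a graph $\mathbb G$ on $[n]$, the family $\mathcal M=\mathcal M(\mathbb Q)$ consists of the vertex sets of subgraphs isomorphic to $\mathbb Q$. Its members are called *copies*. Let $\mathcal M^t$ be the family of unions of at most $t$ copies. Our algorithm uses only that every member of $\mathcal M$ has size at most $s$.

**Cost and Target.** The cost $\varphi:\mathbb R^n\to\mathbb R$ is differentiable, and $\nabla\varphi$ is $L$-Lipschitz for some $L\in[1,\infty]$. The value $L=\infty$ imposes no condition. The target $\mathbf x^*$ is supported in a copy $S^*$. The noise level is

$$\nu=\max_{U\in\mathcal M^t}\|\nabla_U\varphi(\mathbf x^*)\|.$$

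**Black-Box Recovery.** An algorithm receives the numerical parameters, a bound $r_0\ge\|\mathbf x^*\|$, and $\epsilon\in(0,1)$. It may evaluate $\varphi$ and its derivatives anywhere in $\mathbb R^n$. It learns about $\mathbb G$ only through the oracle of Section 3. It *achieves error $\epsilon$* on a class of instances if, on each of them, its output satisfies $\|\hat{\mathbf x}-\mathbf x^*\|\le\epsilon r_0$ with probability at least $2/3$. The output need not be supported on a copy.

## 3 Preliminary: Approximate Projection Oracle

Fix $c\in(0,1)$. A *$c$-approximate projection* maps each $\mathbf w\in\mathbb R^n_{\ge0}$ to a copy $\mathcal P(\mathbf w)$ such that

$$\mathbf w(\mathcal P(\mathbf w))\ge c\,\mathbf w(S)\qquad\text{for all }S\in\mathcal M.\tag{2}$$

The projection defined by Wu *et al.* is the case $c=1$.

Such an oracle may never return $S^*$. However, a distribution over its answers can contain most of the weight of $S^*$ with probability close to $c$. The next lemma makes this precise. Turning an approximation algorithm into a fractional cover is a known idea [Carr and Vempala, 2002], and the procedure uses the steps of Frank and Wolfe [1956].

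**Lemma 1 (Fractional Cover).** *Let $\mathbf y\in\mathbb R^n$, $B>0$, $0<\theta<\theta'\le c$ and $0<\zeta\le1$. Put $b_i=\min\{y_i^2,B\}$. There is a procedure $\mathrm{Cover}(\mathbf y,B,\theta,\theta',\zeta)$ that makes at most $2+4s^2/(\zeta^2(\theta'-\theta))$ projection calls. It returns a distribution $\pi$ on $\mathcal M$ and the set $\Gamma=\{i:q_i\ge\theta\}$, where $q_i=\Pr_{T\sim\pi}[i\in T]$, such that every $S\in\mathcal M$ satisfies*

$$(c-\theta)\,\mathbf b(S\setminus\Gamma)\le\sum_{i\notin S}\min\{q_i,\theta'\}\,b_i+\zeta B.\tag{3}$$

*(Proof: see Appendix A.)*

## 4 Methodology

We first describe the algorithm, and then state its guarantee and the matching lower bound.

### 4.1 Fractional Cover Pursuit

The conditioning assumption controls the gradient only at vectors supported on a few copies. One of these may be $S^*$ itself, although the algorithm does not know it. It is therefore enough to cover the *wrong* coordinates of an iterate by oracle answers.

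Fix $c,\delta,\gamma\in(0,1)$ and define

$$\beta=\frac{1-\delta}{10},\quad \alpha=\frac{1+\delta}2,\quad J=\Big\lceil\frac{\ln6}{\ln(1/\alpha)}\Big\rceil,\quad K_0=\frac{576J}{\beta^2},$$

$$\theta_0=1-(1-c)^{1/(1+\gamma)},\quad d=c-\theta_0>0,\quad \theta_1=\frac{\beta^2c}{6},$$

$$k_0=\Big\lceil\frac{\ln(K_0\Lambda)}{\ln(1/(1-\theta_0))}\Big\rceil,\quad k_1=\Big\lceil\frac4{cd\beta^2}\Big\rceil,\quad k_2=\Big\lceil\frac{\ln(2/\beta)}{\theta_1}\Big\rceil.$$

Given an error bound $r$, set $\tau=\infty$ if $\Lambda=\epsilon^{-2}$, set $\tau=rs^{-1/4}$ if $\Lambda=\sqrt s$, and set $\tau=0$ if $\Lambda=L^2$. Ties are broken arbitrarily.

**Algorithm 1:** $\mathrm{Step}(\mathbf x,r)$

1. $(\pi,\Gamma)=\mathrm{Cover}(\mathbf x,\,3r^2/d,\,\theta_0,\,c,\,d/3)$. ▷ *Cover*
2. Let $U$ be the union of $k_0$ independent draws from $\pi$. Set $H=\{i\in\Gamma:|x_i|\ge\tau\}$ and $\Omega=U\cup H$. ▷ *Sample*
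3. Repeat $k_1$ times: $\Omega\leftarrow\Omega\cup\mathcal P(\mathbf w)$, where $w_i=x_i^2$ outside $\Omega$ and $w_i=0$ on $\Omega$. ▷ *Repair*
4. $\mathbf y=\mathbf x_\Omega-\nabla\varphi(\mathbf x_\Omega)$. ▷ *Estimate*
5. $(\pi',\Gamma')=\mathrm{Cover}(\mathbf y,\,(\delta+3\beta)^2r^2,\,\theta_1,\,2\theta_1,\,\theta_1)$. Return $\mathbf y_{\Gamma'}$. ▷ *Prune*

**Sample.** Large coordinates of $\Gamma$ are kept whether or not they are drawn. For $\tau=rs^{-1/4}$, at most $\sqrt s$ large coordinates are wrong, and the small correct ones have squared norm at most $\sqrt s\,r^2$. A miss probability of about $1/\sqrt s$ handles both.

**Prune.** The small threshold $\theta_1$ lets pruning increase the error by a factor close to one. Relaxed sparsity plays the same role in [Jain *et al.*, 2014].

**Outer loop.** Start with $\mathbf x=\mathbf 0$ and $r=r_0$, and run $P=\lceil\log_2(1/\epsilon)\rceil$ phases. A phase makes $\lceil8\ln(3P)\rceil$ independent trials. Each trial starts at $\mathbf x$ and applies Step successively with radii $r,\alpha r,\dots,\alpha^{J-1}r$. Replace $\mathbf x$ by a trial output that is within $r/3$ of more than half of the outputs, if one exists, and halve $r$. This selection rule goes back to Nemirovski and Yudin [1983].

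### 4.2 Theoretical Analysis

We use the following shape-restricted form of weak restricted strong convexity (WRSC). The step size is absorbed into $\varphi$.

**Definition 1 (WRSC of order $t$).** The cost $\varphi$ is $(\delta,t)$-WRSC if, for all $U\in\mathcal M^t$ and all $\mathbf x,\mathbf y$ supported in $U$,

$$\|\mathbf x-\mathbf y-\nabla_U\varphi(\mathbf x)+\nabla_U\varphi(\mathbf y)\|\le\delta\|\mathbf x-\mathbf y\|.\tag{4}$$

**Theorem 1 (Sufficient Order).** *Fix $c,\delta,\gamma\in(0,1)$. Suppose that $\varphi$ is $(\delta,t)$-WRSC with*

$$t\ge1+k_0+k_1+k_2=(1+\gamma)t^*+O(1),$$

*and that $\nu\le(1-\delta)\epsilon r_0/60$. With any $c$-approximate projection, Fractional Cover Pursuit achieves error $\epsilon$. It uses $O(P\log(3P))$ gradients and $O(s^2P\log(3P))$ projections, where $P=\lceil\log_2(1/\epsilon)\rceil$. The implied constants depend only on $c,\delta,\gamma$. (Proof: see Appendix A.)*

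**Theorem 2 (Lower Bound).** *For all $c,\delta\in(0,1)$ there are $\eta,K>0$ with the following property. Let $t\ge2$ and $s$ be integers, put $p=(1-c)^t$, and suppose $p^2s\ge Kt\ln t$. Let $\mathbb Q$ be the star on $s$ vertices. There is a distribution over graphs on $n\le3s$ vertices, $c$-approximate projections, costs and targets such that:*

1. *$\varphi$ is infinitely differentiable and $(\delta,t)$-WRSC, and $\nabla\varphi$ is $(K/\sqrt p)$-Lipschitz.*
2. *$\mathbf x^*$ is the indicator vector of a copy, $\nabla\varphi(\mathbf x^*)=\mathbf 0$, and $\mathbf x^*$ is the unique solution of (1).*
3. *Every randomized black-box algorithm that is given $r_0=\sqrt s$ and makes at most $N$ cost evaluations, with any number of projections, satisfies*

$$\Pr\big[\|\hat{\mathbf x}-\mathbf x^*\|\le\eta\sqrt p\,\|\mathbf x^*\|\big]\le3(N+1)\,e^{-\eta p^2s}.$$

*(Proof: see Section 5 and Appendix B.)*

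**Corollary 1 (Sharp Threshold).** *Fix $c,\delta,\gamma\in(0,1)$ and let $\Lambda$ be sufficiently large. Consider black-box recovery with $s$-vertex queries, $c$-approximate projections, and $(\delta,t)$-WRSC costs with $L$-Lipschitz gradient and $\nu=0$.*

- *If $t\ge(1+\gamma)t^*$, error $\epsilon$ is achievable with $\mathrm{poly}(s,\log(1/\epsilon))$ calls.*
- *If $2\le t\le(1-\gamma)t^*$, achieving error $\epsilon$ requires $\exp(\Omega(s^\gamma))$ cost evaluations.*

*Proof.* The first claim is Theorem 1 with $\gamma/2$ in place of $\gamma$. For the second, $p\ge\Lambda^{-(1-\gamma)}$. For large $\Lambda$ this gives

$$\epsilon\le\Lambda^{-1/2}\le\eta\sqrt p,\qquad K/\sqrt p\le\Lambda^{1/2}\le L,\qquad p^2s\ge s^\gamma\ge Kt\ln t,$$

where the last chain uses $\Lambda\le\sqrt s$ and $t=O(\log s)$. Theorem 2 applies. □

**Discussion.** With an exact projection, order $3$ and $\delta<1/2$ suffice, by the standard hard thresholding argument. Let $\mathbf x$ be supported on a copy, put $\mathbf y=\mathbf x-\nabla\varphi(\mathbf x)$, and let the copy $T$ maximize $\|\mathbf y_T\|$. Then

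$$\|\mathbf y_T-\mathbf x^*\|\le2\|(\mathbf y-\mathbf x^*)_{T\cup S^*}\|\le2\delta\|\mathbf x-\mathbf x^*\|+2\nu.$$

Thus any fixed loss in the projection changes the required order from constant to logarithmic.

Theorem 2 does not contradict Wu *et al.*, whose two assumptions are not met here. It shows how far those assumptions can be relaxed together. It makes no claim about convex costs, particular scan statistics, or algorithms that read the graph directly.

### 4.3 Application to Subgraph Discovery and Group Sparsity

In this subsection $c$ and $\delta$ are fixed, $\nu=0$ and $L=\infty$.

**Finding the anomalous copy.** Let $\mathbf x^*$ be the indicator of $S^*$ and $r_0=\sqrt s$. Error $\epsilon=1/(3\sqrt s)$ identifies $S^*$ by rounding, and $S^*$ determines $\mathbf x^*$. The targets in Theorem 2 have this form. The threshold order for finding the copy is therefore

$$\Big(\frac12+o(1)\Big)\frac{\ln s}{\ln(1/(1-c))}.$$

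This is half of the usual greedy bound on the number of oracle answers needed to cover $S^*$.

**The error curve.** Let $t=\lfloor\lambda\ln s/\ln(1/(1-c))\rfloor$ for a fixed $\lambda>0$. For $\lambda<1/2$, Theorems 1 and 2 show that the best error achievable with $\mathrm{poly}(s)$ calls is $s^{-\lambda/2+o(1)}$. For $\lambda>1/2$ and large $s$, Theorem 1 achieves error $2^{-s}$ with $\mathrm{poly}(s)$ calls.

**Overlapping groups.** Let $\mathcal M$ consist of the unions of $k$ groups from a given list, and let $s$ be their largest size. Greedy selection satisfies (2) with $c=1-1/e$ [Nemhauser *et al.*, 1978]. A restricted condition number $\kappa>1$ gives (4), after scaling, with $\delta=(\kappa-1)/(\kappa+1)$. Theorem 1 then needs conditioning on unions of

$$k\Big((1+\gamma)\min\{2\ln(1/\epsilon),\tfrac12\ln s\}+O_{\kappa,\gamma}(1)\Big)$$

groups. Compared with the bound $O(k\kappa^2\log(\kappa/\epsilon))$ of Jain *et al.* [2016], the condition number no longer multiplies the logarithm. Their output is group sparse, while ours need not be.

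## 5 Construction of the Hard Instances

The construction hides a random set $Z$ of decoy vertices among the vertices of the target. Any $t$ copies miss many decoys, so the cost has to be well conditioned only at vectors that vanish on many decoys. Close to the target, such vectors are hard to find without knowing $Z$.

The set system is a random set cover gap instance (compare [Feige, 1998]). Making a function look uninformative at typical queries is a standard device in oracle lower bounds, as in [Singer and Vondrák, 2015].

### 5.1 The Graph and the Oracle

Let $R\ge4$ be a constant depending only on $\delta$, fixed in Appendix B. Put

$$g=\lceil1024R^2/p\rceil,\qquad z=\Big\lfloor\frac{s-1}{g-1}\Big\rfloor,\qquad m=t+\Big\lceil\frac{4t^2}{1-c}\Big\rceil.$$

**Lemma 2 (Patterns).** *If $K$ is large enough, then $z\ge ps/(2050R^2)$ and $z\ge m$. Moreover, there are sets $I_1,\dots,I_z\subseteq[m]$ of size $\lceil cm\rceil$ such that:*

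*(a) every set of at most $t$ indices is disjoint from at least $pz/4$ of the $I_i$;*

*(b) every index belongs to at most $(1+c)z/2$ of the $I_i$.*

*(Proof: see Appendix B.)*

**Vertices.** There are four disjoint parts:

- a set $W$, split into groups $W_1,\dots,W_z$ of size $g$;
- a core $C$ of size $s-(g-1)z\ge1$, with a distinguished vertex $v_0$;
- a set of hubs $A=\{a_1,\dots,a_m\}$;
- $s$ padding vertices.

Their total size is $2s+z+m\le3s$.

**Visible copies.** Let $T_j$ consist of $A$, $C$, all groups $W_i$ with $j\in I_i$, and enough padding to make $|T_j|=s$. This is possible because $g\ge4/(1-c)$ and (b) bound the size before padding by $m+|C|+(g-2)z\le s$. Join $a_j$ to every other vertex of $T_j$.

**Hidden copy.** Form $Z$ by choosing one vertex from each group, uniformly and independently. Put $S^*=C\cup(W\setminus Z)$, which has size $s$. Join $v_0$ to every other vertex of $S^*$, and set $\mathbf x^*=\mathbf 1_{S^*}$.

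**Oracle.** Let $\mathcal P(\mathbf w)$ be the heaviest of $T_1,\dots,T_m$, with ties broken by index. It does not depend on $Z$.

### 5.2 The Cost

Let $\boldsymbol\mu=\mathbb E\,\mathbf x^*$. It equals $1$ on $C$, $1-1/g$ on $W$, and $0$ elsewhere. Put

$$\mathbf u=\boldsymbol\mu-\mathbf x^*=\mathbf 1_Z-\tfrac1g\mathbf 1_W,\qquad\rho^2=\|\mathbf u\|^2=z(1-1/g)\in[3z/4,\,z].$$

Fix an infinitely differentiable $\omega:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$. In the variable $\mathbf v=(\mathbf x-\boldsymbol\mu)/\rho$, define

$$\ell(\mathbf v)=\frac{\langle\mathbf u,\mathbf v\rangle}{\rho},\qquad\Psi(\mathbf v)=\ell(\mathbf v)\,\omega\Big(\frac{\|\mathbf v\|^2}{R^2}\Big),$$

$$F(\mathbf v)=\frac4{pz}\sum_{i\in Z}\omega(\mu_i+\rho v_i)+\frac{\ell(\mathbf v)^2}{p},\qquad\chi(\mathbf v)=1-\omega(F(\mathbf v)).$$

The cost is

$$\varphi(\mathbf x)=\tfrac12\|\mathbf x-\boldsymbol\mu\|^2+\rho^2\chi(\mathbf v)\Psi(\mathbf v).\tag{5}$$

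The bump $\Psi$ makes $\mathbf x^*$ stationary. The first term of $F$ switches the bump on when many decoy coordinates are small. The second term confines the switching to where $\Psi$ is small, which keeps the global curvature at $O(1/\sqrt p)$.

## 6 Conclusions

For general nonlinear costs and one black-box $c$-approximate projection, the order of conditioning needed for efficient noiseless recovery is $(1+o(1))\ln\Lambda/\ln(1/(1-c))$. The leading constant is the same for every fixed $\delta\in(0,1)$. Two questions remain open: the lower-order term of the threshold, and whether a similar barrier holds for polynomial-time algorithms that are given the graph and a query whose projection is NP-hard.

## A Proof of Theorem 1

*Proof of Lemma 1.* Let $h(0)=0$, and let $h'$ equal $1$ on $[0,\theta]$, equal $0$ on $[\theta',1]$, and be linear in between. Put $\Phi(\mathbf q)=\sum_ib_ih(q_i)$. Since $\sum_iq_i\le s$, we have $0\le\Phi\le sB$.

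Start with $\pi$ concentrated on any oracle answer. In each round, set $w_i=b_ih'(q_i)$ and $T=\mathcal P(\mathbf w)$. Stop if $\mathbf w(T)\le\langle\mathbf w,\mathbf q\rangle+\zeta B$. Otherwise multiply $\pi$ by $1-\sigma$ and add mass $\sigma=\zeta(\theta'-\theta)/(2s)$ at $T$.

The gradient of $\Phi$ is $B/(\theta'-\theta)$-Lipschitz, and $\|\mathbf 1_T-\mathbf q\|^2\le2s$. Each update therefore increases $\Phi$ by at least

$$\sigma\zeta B-\frac{\sigma^2sB}{\theta'-\theta}=\frac{\sigma\zeta B}2.$$

This proves the bound on the number of calls. At termination, (2) gives $c\,\mathbf w(S)\le\langle\mathbf w,\mathbf q\rangle+\zeta B$, that is,

$$\sum_{i\in S}(c-q_i)w_i\le\sum_{i\notin S}q_iw_i+\zeta B.$$

Since $w_i=0$ when $q_i\ge\theta'$, every term on the left is nonnegative, and $q_iw_i\le\min\{q_i,\theta'\}b_i$. For $i\in S\setminus\Gamma$, the term on the left is at least $(c-\theta)b_i$. This gives (3). □

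Define the seminorm

$$\|\mathbf e\|_*=\max_{Y\in\mathcal M^{k_2}}\|\mathbf e_{S^*\cup Y}\|.$$

**Lemma 3 (Estimate).** *Under the hypotheses of Theorem 1, let $\epsilon r_0/6\le r\le r_0$ and $\|\mathbf x-\mathbf x^*\|\le r$. With probability at least $1-1/(4J)$, Line 4 satisfies $\|\mathbf y-\mathbf x^*\|_*\le(\delta+3\beta)r$.*

*Proof.* The squared norm of $\mathbf x$ outside $S^*$ is at most $r^2$. Applying (3) to Line 1 gives $\mathbf b(S^*\setminus\Gamma)\le2r^2/d$. This is below the cap $3r^2/d$, so no coordinate of $S^*\setminus\Gamma$ was truncated. Hence

$$\|\mathbf x_{S^*\setminus\Gamma}\|^2\le2r^2/d.\tag{6}$$

Put $D=(S^*\cap\Gamma)\setminus(U\cup H)$ and $E=H\setminus(S^*\cup U)$. We claim that, with probability at least $1-1/(4J)$,

$$\|\mathbf x_D\|\le r,\qquad\text{and either }E=\emptyset\text{ or }2L\|\mathbf x_E\|\le\beta r.\tag{7}$$

Each $i\in\Gamma$ is missed by $U$ with probability at most $(1-\theta_0)^{k_0}\le1/(K_0\Lambda)$. We apply Markov's inequality in each of three cases.

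- **Case $\Lambda=\epsilon^{-2}$.** Here $H=E=\emptyset$. Since $\|\mathbf x\|\le2r_0$, we have $\mathbb E\|\mathbf x_D\|^2\le4\epsilon^2r_0^2/K_0\le144r^2/K_0$. The failure probability is at most $144/K_0$.
- **Case $\Lambda=\sqrt s$.** Here $\mathbb E\|\mathbf x_D\|^2\le s\tau^2/(K_0\sqrt s)=r^2/K_0$. Also $|H\setminus S^*|\le r^2/\tau^2=\sqrt s$, so $\Pr[E\ne\emptyset]\le1/K_0$. The failure probability is at most $2/K_0$.
- **Case $\Lambda=L^2$.** Here $H=\Gamma$, so $D=\emptyset$, and $\mathbb E\|\mathbf x_E\|^2\le r^2/(K_0L^2)$. The failure probability is at most $4/(K_0\beta^2)$.

Each bound is at most $1/(4J)$, proving the claim. Assume (7) from now on.

By (6) and (7), the squared norm of $\mathbf x$ outside $U\cup H$ is at most $r^2+2r^2/d+r^2\le4r^2/d$. Let $\Omega$ denote the final set in Line 3. By (2), each repair round removes at least $c\|\mathbf x_{S^*\setminus\Omega}\|^2$ of this mass. Thus

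$$\|\mathbf x_{S^*\setminus\Omega}\|^2\le\frac{4r^2}{cdk_1}\le\beta^2r^2.$$

Since $\mathbf x_\Omega-\mathbf x^*=(\mathbf x-\mathbf x^*)_{\Omega\cup S^*}-\mathbf x_{S^*\setminus\Omega}$, it follows that $\|\mathbf x_\Omega-\mathbf x^*\|\le(1+\beta)r$.

Let $\mathbf x'=\mathbf x_{\Omega\setminus E}$. Because $E$ is disjoint from $S^*$, also $\|\mathbf x'-\mathbf x^*\|\le(1+\beta)r$. The support of $\mathbf x'$ lies in the union of $S^*$ and $k_0+k_1$ copies. Adding any $k_2$ further copies gives a member of $\mathcal M^t$. Applying (4) on that set yields

$$\|\mathbf x'-\nabla\varphi(\mathbf x')-\mathbf x^*\|_*\le\delta(1+\beta)r+\nu\le(\delta+2\beta)r,$$

because $\nu\le\beta\epsilon r_0/6\le\beta r$. If $E=\emptyset$, then $\mathbf y=\mathbf x'-\nabla\varphi(\mathbf x')$. Otherwise these two vectors differ by at most $(1+L)\|\mathbf x_E\|\le\beta r$. □

**Lemma 4 (Prune).** *Put $\bar r=(\delta+3\beta)r$. If $\|\mathbf y-\mathbf x^*\|_*\le\bar r$, then $\|\mathbf y_{\Gamma'}-\mathbf x^*\|\le(1+2\beta)\bar r\le\alpha r$.*

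*Proof.* Let $\mathbf e=\mathbf y-\mathbf x^*$, and let $\mathbf b,\mathbf q$ be the weights and marginals in Line 5. Let $Y$ be the union of $k_2$ independent draws from $\pi'$. Then $\Pr[i\in Y]=f(q_i)$, where $f(q)=1-(1-q)^{k_2}$.

The function $f$ is increasing and concave, with $f(0)=0$ and $f(\theta_1)\ge1-\beta/2\ge1/2$. Consequently $\min\{q,2\theta_1\}\le4\theta_1f(q)$ on $[0,1]$. Outside $S^*$ we have $b_i\le e_i^2$, so (3) gives

$$(c-\theta_1)\,\mathbf b(S^*\setminus\Gamma')\le4\theta_1\mathbb E\|\mathbf e_Y\|^2+\theta_1\bar r^2\le5\theta_1\bar r^2.$$

By the choice of $\theta_1$, we get $\mathbf b(S^*\setminus\Gamma')\le\beta^2\bar r^2$. This is below the cap $\bar r^2$, so $\|\mathbf y_{S^*\setminus\Gamma'}\|\le\beta\bar r$. Moreover,

$$(1-\beta/2)\|\mathbf e_{S^*\cup\Gamma'}\|^2\le\mathbb E\|\mathbf e_{S^*\cup Y}\|^2\le\bar r^2,$$

which gives $\|\mathbf e_{S^*\cup\Gamma'}\|\le(1+\beta)\bar r$. The identity $\mathbf y_{\Gamma'}-\mathbf x^*=\mathbf e_{S^*\cup\Gamma'}-\mathbf y_{S^*\setminus\Gamma'}$ proves the first inequality. The second follows from $(1+2\beta)(\delta+3\beta)\le\delta+5\beta=\alpha$. □

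*Proof of Theorem 1.* Suppose a phase starts with $\|\mathbf x-\mathbf x^*\|\le r$. Its radius satisfies $\epsilon r_0<r\le r_0$, and $\alpha^{J-1}>1/6\ge\alpha^J$. Every radius used in the phase is therefore in the range of Lemma 3. By Lemmas 3 and 4, each trial ends within $r/6$ of $\mathbf x^*$ with probability at least $3/4$.

By Hoeffding's inequality, more than half of the trials do so, except with probability $1/(3P)$. In that event every successful output qualifies for selection. Every qualifying output is within $r/3$ of a successful one, and hence within $r/2$ of $\mathbf x^*$. A union bound over the $P$ phases proves the error guarantee.

Each Step uses one gradient and, by Lemma 1, $O(s^2)$ projections. Finally, $\ln(1/(1-\theta_0))=\ln(1/(1-c))/(1+\gamma)$, so $k_0=(1+\gamma)t^*+O(1)$. □

## B Proof of Theorem 2

*Proof of Lemma 2.* For large $K$, the hypothesis $p^2s\ge Kt\ln t$ gives $s\ge g$. Hence $z\ge s/(2g)\ge ps/(2050R^2)$, and

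$$pz\ge\frac{Kt\ln t}{2050R^2}.\tag{8}$$

Since $1/p\ge ct$ and $m=O(t^2)$, this also gives $z\ge m$ for large $K$.

Choose the $I_i$ independently and uniformly among the subsets of size $\lceil cm\rceil$. The choice of $m$ gives

$$\frac{\lceil cm\rceil}{m-t}\le c+\frac{ct+1}{m-t}\le c+\frac{1-c}{2t}.$$

A fixed set of $t$ indices is thus disjoint from $I_i$ with probability at least $p(1-1/(2t))^t\ge p/2$. By the Chernoff bound, (a) fails with probability at most $m^te^{-pz/16}$.

A fixed index lies in $I_i$ with probability at most $c+(1-c)/4$. By Hoeffding's inequality, (b) fails with probability at most $me^{-(1-c)^2z/8}$. By (8), the two failure probabilities sum to less than one for large $K$. □

*Proof of Theorem 2.*

**The oracle is $c$-approximate.** The hub $a_j$ has neighborhood exactly $T_j\setminus\{a_j\}$. The neighbors of $v_0$ lie in $S^*\cup A$. Every other vertex has degree at most $m+1<s-1$. Every copy of the star is therefore some $T_j$ or a subset of $S^*\cup A$, and $S^*$ is a copy.

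Inequality (2) is immediate for $S=T_j$. Each vertex of $S^*\cup A$ lies in at least $cm$ of the $T_j$. Hence $\max_j\mathbf w(T_j)\ge c\,\mathbf w(S^*\cup A)$, which covers the remaining copies.

**The WRSC condition.** Derivatives of $\Psi$, $F$ and $\chi$ are taken in $\mathbf v$, so that $\nabla^2\varphi=I+\nabla^2(\chi\Psi)$. In this step and the next two, implied constants depend only on $\omega$.

The factor $\omega(\|\mathbf v\|^2/R^2)$ has gradient $O(1/R)$ and Hessian $O(1/R^2)$. On its support $|\ell|\le R$, and everywhere $\|\nabla\ell\|=1$. The product rule gives an absolute constant $C_0$ with

$$|\Psi|\le|\ell|,\qquad\|\nabla\Psi\|\le C_0,\qquad\|\nabla^2\Psi\|\le C_0/R.\tag{9}$$

Fix $R=\max\{4,C_0/\delta\}$.

Let $U\in\mathcal M^t$. The set $S^*\cup A$ contains no decoy, so by Lemma 2(a), $U$ misses at least $pz/4$ vertices of $Z$. Every $\mathbf x$ supported in $U$ thus has $F\ge1$. Hence $\chi=1$ in a neighborhood of $\mathbf x$, and

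$$\|\nabla^2\varphi(\mathbf x)-I\|\le\delta.$$

Integrating along segments of vectors supported in $U$ proves (4).

**The target.** At $\mathbf x^*$ we have $\mathbf v=-\mathbf u/\rho$, which has norm $1<R/2$. Since $S^*$ is a copy, $\chi\Psi=\ell$ near this point. Therefore

$$\nabla\varphi(\mathbf x^*)=(\mathbf x^*-\boldsymbol\mu)+\mathbf u=\mathbf 0.$$

As $t\ge2$, the cost is strongly convex on the vectors supported in $S\cup S^*$, for every copy $S$. So $\mathbf x^*$ is the unique solution of (1).

**Global smoothness.** Where $F>1/2$, we have $\chi=1$ locally and (9) applies. Where $F\le1/2$, we have $|\ell|\le\sqrt p$ and $\sum_{i\in Z}\omega(x_i)\le pz$.

Taylor's theorem and $\omega\ge0$ give $(\omega')^2\le2\|\omega''\|_\infty\,\omega$. Using $\rho^2\le z$, we obtain on this region

$$\|\nabla F\|\le\frac{4\rho}{pz}\Big(\sum_{i\in Z}\omega'(x_i)^2\Big)^{1/2}+\frac{2|\ell|}p=O(p^{-1/2}),$$

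$$\|\nabla^2F\|\le\frac{4\rho^2}{pz}\|\omega''\|_\infty+\frac2p=O(p^{-1}).$$

Hence $\|\nabla\chi\|=O(p^{-1/2})$ and $\|\nabla^2\chi\|=O(p^{-1})$. Since $|\Psi|\le\sqrt p$ here,

$$\|\nabla^2(\chi\Psi)\|\le\|\nabla^2\Psi\|+2\|\nabla\chi\|\|\nabla\Psi\|+|\Psi|\|\nabla^2\chi\|=O(p^{-1/2}).$$

This proves Claims 1 and 2.

**A fixed point is unlikely to reveal $Z$.** Call $\mathbf x$ *revealing* if $\|\mathbf v\|\le R$ and $F(\mathbf v)\ge1/4$. Near any other point, $\Psi$ or $\chi$ vanishes identically. There $\varphi$ agrees, with all its derivatives, with $\varphi_0(\mathbf x)=\frac12\|\mathbf x-\boldsymbol\mu\|^2$, which does not depend on $Z$.

Fix $\mathbf x$ independently of $Z$, with $\|\mathbf v\|\le R$. Let $X$ be the number of $i\in Z$ with $x_i<1/2$. If $\mathbf x$ is revealing, then $X\ge pz/32$ or $\ell^2\ge p/8$.

On $W$ we have $\mu_i\ge3/4$, while $\|\mathbf x-\boldsymbol\mu\|^2\le R^2z$. So at most $16R^2z$ vertices of $W$ have $x_i<1/2$. Thus $X$ is a sum of independent indicators, one per group, with mean at most $16R^2z/g\le pz/64$. The Chernoff bound gives

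$$\Pr[X\ge pz/32]\le e^{-pz/192}.$$

Next, $\rho\ell=\langle\mathbf u,\mathbf v\rangle$ is a sum of independent centered variables, one per group. The variable for $W_i$ is the entry of $\mathbf v$ at its decoy minus the average of $\mathbf v$ on $W_i$. Its range has squared length at most $2\|\mathbf v_{W_i}\|^2$. Hoeffding's inequality gives

$$\Pr[\ell^2\ge p/8]\le2\exp\Big(-\frac{p\rho^2}{8R^2}\Big).$$

Since $z\ge ps/(2050R^2)$ and $\rho^2\ge3z/4$, the point is revealing with probability at most $3e^{-\eta p^2s}$, for a sufficiently small $\eta>0$ depending only on $\delta$.

**Adaptive algorithms.** Fix the algorithm's random choices and run it on $\varphi_0$ with the oracle $\mathcal P$, allowing at most $N$ evaluations. Its evaluation points and its output, if any, form a list of at most $N+1$ points independent of $Z$. Except with probability $3(N+1)e^{-\eta p^2s}$, none of them is revealing. In that event, induction over the calls shows that the run on $\varphi$ is identical. In particular, its output is not revealing.

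Every point within $\rho/2$ of $\mathbf x^*$ has $\|\mathbf v\|\le3/2$ and $\ell\le-1/2$, and so is revealing. The output therefore has error greater than $\rho/2$. Finally,

$$\frac{\rho^2}4\ge\frac{3z}{16}\ge\eta^2ps=\eta^2p\,\|\mathbf x^*\|^2,$$

after decreasing $\eta$ if necessary. Averaging over the algorithm's random choices proves Claim 3. □
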